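# Universal Estimation of $k$-Letter Sources from Masked Matrices Needs $k$ Gain Levels in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal estimator tries to attain the minimum mean squared error (MMSE) without knowing the law of the source. The universal algorithms in Zhu's dissertation are designed for i.i.d. Gaussian matrices, and the dissertation asks for algorithms that tolerate other matrices. We determine how far this is possible when the only randomness in the matrix is a *mask*, which multiplies the columns of a fixed matrix by known, bounded, i.i.d. gains with $r$ possible values.

The fixed matrix may be any matrix with bounded operator norm and column norms bounded away from zero. The noise is white Gaussian with known variance, and the excess error over the MMSE is averaged over an arbitrarily short interval of noise levels.

For stationary sources on a known alphabet of $k\ge2$ letters, the excess error can be made to vanish for all such matrices if and only if $r\ge k$. For bounded real-valued sources, the condition is $r=\infty$. The lower bound applies to every estimator. The matching estimator is the mean of the dissertation's Boltzmann distribution, and we make no claim about its running time.

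## 1 Motivation and Contributions

Chapter 5 of Zhu's dissertation [1], based on [2], estimates a stationary ergodic signal from noisy linear measurements by combining least squares with an empirical entropy penalty. Conjecture 5.1 there predicts at most twice the MMSE for i.i.d. Gaussian matrices. The last future direction in [1, Section 6.2] asks for universal algorithms that remain effective when the matrix is far from i.i.d.

Many acquisition systems consist of a fixed operator preceded by a random mask. For example, the random demodulator [4] multiplies the signal by random signs and sums consecutive samples. We ask how rich the mask must be for universal estimation to be possible with every fixed operator.

Our contributions are as follows. They assume Gaussian noise, bounded gains, and the matrix bounds (2). The positive results are averaged over the noise level.

- **Lower bound.** Suppose that the mask has fewer values than the alphabet has letters. For block-summing matrices, we construct two finitely dependent sources that give the same measurement distribution but different Bayes estimators (Theorem 3.1).
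- **No constant factor.** For a random demodulator and ternary sources, no estimator stays within a constant factor of the MMSE as the noise decreases (Theorem 3.2).
- **Matching estimator.** With $k$ gain values, one estimator attains the MMSE for every stationary source on a known $k$-letter alphabet, uniformly over matrices. If the alphabet is unknown, $2k+1$ values suffice. Infinitely many values suffice for all bounded stationary sources (Theorem 3.3).
- **Rate.** For a known finite alphabet and a finite zero-mean mask with at least $k$ values, the excess error for Markov sources is at most $N^{-1/3+o(1)}$ (Theorem 3.4).

Section 2 gives the model and related work, and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes. The rate is proved in Appendix A.

## 2 Background and Related Work

### 2.1 Signal and measurement models

**Signal model:** The signal $\mathbf x=(x_1,\dots,x_N)$ is a segment of a stationary source $P$ on a compact alphabet $\mathcal X\subseteq[-1,1]$. We write $k=|\mathcal X|\in\{2,3,\dots,\infty\}$.

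**Measurement model:** We observe
$$
\mathbf y=\mathbf A\mathbf G\mathbf x+\sigma\mathbf z,\qquad \mathbf G=\operatorname{diag}(g_1,\dots,g_N),\qquad \mathbf z\sim\mathcal N(0,\mathbf I_M), \tag{1}
$$
where $\mathbf x$, $\mathbf g$ and $\mathbf z$ are independent. The gains are i.i.d. and not identically zero. Their law, called the *mask*, has support $\mathcal G\subseteq[-\Gamma,\Gamma]$, where $\Gamma\ge1$. We write $r=|\mathcal G|\in\{1,2,\dots,\infty\}$.

The matrix $\mathbf A$ is deterministic, with columns $\mathbf a_i$. We call it *admissible* if
$$
\|\mathbf A\|_{\rm op}\le B\qquad\text{and}\qquad \min_i\|\mathbf a_i\|\ge b, \tag{2}
$$
where the constants $0<b\le B$ do not depend on $N$. Estimators know $\mathbf y,\mathbf g,\mathbf A$ and $\sigma$.

**Performance:** The mean squared error (MSE) is normalized by $N$. The excess MSE of an estimator $\widehat{\mathbf x}$ is
$$
\mathrm{EMSE}_P(\sigma)=\mathrm{MSE}_P(\sigma)-\mathrm{MMSE}_P(\sigma)
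=\frac1N\mathbb E_P\big\|\widehat{\mathbf x}-\mathbb E_P[\mathbf x\mid\mathbf y,\mathbf g]\big\|^2 .
$$

**Definition 2.1.** A mask is *universal for $\mathcal X$* if, for every sequence of admissible matrices, there is a sequence of estimators such that
$$
\lim_{N\to\infty}\int_{\sigma_1}^{\sigma_2}\mathrm{EMSE}_P(\sigma)\,d\sigma=0
$$
for every stationary ergodic source $P$ on $\mathcal X$ and all $0<\sigma_1<\sigma_2<\infty$.

### 2.2 The universal estimator

Logarithms are natural. Let $\mathcal R_N$ be a finite reproduction alphabet. For $\mathbf w\in\mathcal R_N^N$, the empirical conditional entropy of order $q$ is given by
$$
e^{-NH_q(\mathbf w)}=\max_K\prod_{i=q+1}^N K(w_i\mid w_{i-q},\dots,w_{i-1}),
$$
where $K$ ranges over transition kernels. The empirical transition frequencies attain the maximum.

The Boltzmann distribution of [1, Section 5.4], in natural units and at unit temperature, is
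$$
\mathbb P(\mathbf w\mid\mathbf y,\mathbf g)\ \propto\ \exp\Big(-NH_q(\mathbf w)-\frac{\|\mathbf y-\mathbf A\mathbf G\mathbf w\|^2}{2\sigma^2}\Big). \tag{3}
$$
The dissertation seeks its mode. We use its mean $\widehat{\mathbf x}^U$, following Baron's proposal of a universal conditional expectation [5]. We assume that $q=q_N$ satisfies
$$
q\to\infty,\qquad |\mathcal R_N|^{q+1}\ln N=o(N). \tag{4}
$$

### 2.3 Related work

Universal compressed sensing has been studied mainly for i.i.d. matrices [2, 3]. Jalali and Poor [6] prove almost lossless universal recovery of mixing sources from Gaussian measurements, and Gutman and Śpiewak [7] prove a converse. Universal denoisers attain Bayes performance when each symbol is observed separately [8, 9].

For more general matrices, empirical Bayes methods learn an i.i.d. prior [10, 11]. Other work learns a signal model from many independent signals measured by varying operators [12, 13]. Here there is only one signal, its memory is arbitrary, and the matrix may couple all of its entries.

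The closest tool is Verdú's identity between relative entropy and mismatched estimation error [14]. Applied to (1), it controls the estimate of $\mathbf A\mathbf G\mathbf x$. Our task is to control the error in the null space of $\mathbf A\mathbf G$ as well.

We reduce this task to a scalar random coefficient regression [17]. Determining a planar distribution from its projections is a classical problem [15, 16], and our argument for $r=\infty$ in Lemma 5.2 is the classical one. The signed patterns in Section 4 are a form of the switching components of tomography [18].

## 3 Performance Limits of Universal Estimation

### 3.1 Intuition

Suppose that one measurement is a weighted sum of $r+1$ distinct letters. Two of the gains must coincide. Exchanging the corresponding letters preserves the measurement and reverses the parity of their arrangement. The data therefore cannot reveal whether the source prefers even or odd arrangements, although a Bayes estimator would use that preference.

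For the converse direction, condition on the part of $\mathbf y$ orthogonal to $\mathbf a_i$ and on all gains except $g_i$. What remains is a scalar observation $g_ix_i+V_i+\text{noise}$. The conditional law of $(x_i,V_i)$ does not depend on $g_i$. It consists of $k$ unknown measures, one per letter, and each gain value supplies one linear equation for them.

### 3.2 Lower bounds

For $N$ divisible by $d$, let $\mathbf A^{(d)}$ be the $(N/d)\times N$ matrix that sums consecutive blocks of $d$ entries. Its rows are orthogonal, its columns have unit norm, and its operator norm is $\sqrt d$.

**Theorem 3.1 (Too few gain levels).** *Let $r<k$ and $d\ge r+1$. There are two stationary, finitely dependent sources $P_+$ and $P_-$ on $\mathcal X$ with the following property. For every $\sigma>0$ there is $c(\sigma)>0$ such that, with $\mathbf A=\mathbf A^{(d)}$, every estimator satisfies*
$$
\mathrm{EMSE}_{P_+}(\sigma)+\mathrm{EMSE}_{P_-}(\sigma)\ge c(\sigma)
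$$
*whenever $N$ is a multiple of $d$ and $N\ge4d(2d+1)$.*

**Theorem 3.2 (No constant factor).** *Let the gains be uniform on $\{-1,1\}$, and let $\mathbf A=\mathbf A^{(2)}$. There are stationary ergodic sources $P_\pm$ on $\{-1,0,1\}$ such that, for every $\sigma>0$ and along multiples $N$ of $6$,*
$$
\limsup_{N\to\infty}\mathrm{MMSE}_{P_\pm}(\sigma)\le e^{-1/(2\sigma^2)},
$$
*whereas every estimator has $\max_\pm\mathrm{MSE}_{P_\pm}(\sigma)\ge1/24$.*

Thus the guarantee that [1, Conjecture 5.1] proposes for Gaussian matrices cannot hold for this random demodulator, even with another estimator and another constant.

### 3.3 Matching upper bounds

Fix $0<\sigma_1<\sigma_2<\infty$.

**Theorem 3.3 (Enough gain levels).** *Assume (4) and one of the following conditions.*

- *(a) We have $k<\infty$, $r\ge k$ and $\mathcal R_N=\mathcal X$.*
- *(b) We have $r=\infty$ or $r\ge2k+1$, and $\mathcal R_N$ consists of the multiples of $1/\lceil\ln N\rceil$ in $[-1,1]$.*

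*Then, for every stationary source $P$ on $\mathcal X$, the estimator $\widehat{\mathbf x}^U$ satisfies*
$$
\int_{\sigma_1}^{\sigma_2}\mathrm{EMSE}_P(\sigma)\,d\sigma\to0 .
$$
*A single sample from (3) satisfies $\int_{\sigma_1}^{\sigma_2}|\mathrm{MSE}_P-2\,\mathrm{MMSE}_P|\,d\sigma\to0$. Both limits are uniform over matrices satisfying (2).*

In case (b), the estimator uses neither $\mathcal X$ nor $k$. Finitely dependent stationary sources are ergodic, so Theorems 3.1 and 3.3 give the following characterization.

**Corollary 3.1.** *A mask is universal for $\mathcal X$ if and only if $r\ge k$. In particular, it is universal for $[-1,1]$ if and only if its support is infinite.*

The next bound holds for arbitrary priors, which need not be stationary.

**Theorem 3.4 (Rate).** *Let $k\le r<\infty$ and $\mathbb E g_i=0$, and assume (2). Let $P$ and $Q$ be laws on $\mathcal X^N$ with $D(P\|Q)\le\delta N$, where $0<\delta\le1/2$. Then the estimator $\mathbb E_Q[\mathbf x\mid\mathbf y,\mathbf g]$ satisfies*
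$$
\int_{\sigma_1}^{\sigma_2}\mathrm{EMSE}_P(\sigma)\,d\sigma\le\delta^{1/3}e^{C\sqrt{\ln(1/\delta)}},
$$
*where $C$ depends only on $\mathcal X$, the mask, $b,B,\sigma_1$ and $\sigma_2$.*

*In particular, take $\mathcal R_N=\mathcal X$ and $q\to\infty$ with $q=o(\ln N)$. For every stationary Markov source of finite order, the integral for $\widehat{\mathbf x}^U$ is at most $N^{-1/3+o(1)}$.*

**Remark 3.1 (A fixed noise level).** Given $\sigma'>\sigma$, draw $s$ uniformly from $[\sigma,\sigma']$. Add independent Gaussian noise of variance $s^2-\sigma^2$ to $\mathbf y$, and apply $\widehat{\mathbf x}^U$ at level $s$. The MMSE is nondecreasing in the noise level. Under Theorem 3.3, this estimator therefore has $\mathrm{MSE}_P(\sigma)\le\mathrm{MMSE}_P(\sigma')+o(1)$.

**Remark 3.2 (Weak masks).** The gains may lie arbitrarily close to $1$, so an arbitrarily small random rescaling of the columns suffices. Theorem 3.3 also covers independent random matrices that satisfy (2) with probability tending to one. If their law is invariant under column sign changes, then a known binary alphabet needs no additional mask.

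## 4 Proofs of the Lower Bounds

### 4.1 Proof of Theorem 3.1

**A signed pattern:** Put $n=r+1$ and choose letters $\alpha_1<\dots<\alpha_n$ in $\mathcal X$. Let $P_0$ be the i.i.d. uniform source on these letters, indexed by $\mathbb Z$.

If $(u_1,\dots,u_n)$ is a permutation of the letters, let $s(\mathbf u)$ be its sign. Otherwise let $s(\mathbf u)=0$. Then
$$
\Phi(\boldsymbol\theta):=\mathbb E_0\big[s(\mathbf u)e^{\langle\boldsymbol\theta,\mathbf u\rangle}\big]=n^{-n}\det\big[e^{\theta_i\alpha_j}\big]_{i,j=1}^n .
$$
By Rolle's theorem and induction, a nonzero sum $\sum_jc_je^{\theta\alpha_j}$ has at most $n-1$ real zeros, counted with multiplicity. Hence
$$
\begin{aligned}
\Phi(\boldsymbol\theta)&\ne0&&\text{if }\theta_1,\dots,\theta_n\text{ are distinct},\\
\partial_1\Phi(\boldsymbol\theta)&\ne0&&\text{if }\theta_1=\theta_2\text{ and }\theta_2,\dots,\theta_n\text{ are distinct}.
\end{aligned} \tag{5}
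$$

For $t\in\mathbb Z$, define
$$
s_t=s(x_{t+1},\dots,x_{t+r},x_{t+d}).
$$
The *blocks* are the sets $t+\{1,\dots,d\}$ with $d\mid t$. We call $s_t$ *aligned* if $d\mid t$. An aligned pattern lies in one block, and every other pattern is split between two blocks.

Under $P_0$, the blocks of $\mathbf x$ are conditionally independent given $(\mathbf y,\mathbf g)$. Blocks outside $[1,N]$ are unobserved. Moreover,
$$
\mathbb E_0[s_t\mid\mathbf y,\mathbf g]=0\qquad\text{if }s_t\text{ is aligned}. \tag{6}
$$
Indeed, in an observed block, two of the $r+1$ positions of the pattern have equal gains. Exchanging their letters preserves the posterior and negates $s_t$. In an unobserved block, any two positions of the pattern will do.

**The two sources:** A stationary source cannot favor aligned positions, so we combine patterns at all offsets. Put $\ell=2d+1$ and $W=d\ell$, and define
$$
h_t=\prod_{j=0}^{d-1}s_{t+j\ell}.
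$$
This function depends only on the *window* $t+\{1,\dots,W\}$. Its factors meet disjoint sets of blocks. Exactly one factor is aligned, because $\ell\equiv1\pmod d$. Also, $|h_t|\le1$ and $\mathbb E_0h_t=0$.

Attach independent fair bits to the integers. Let $\mathcal T$ be the set of $t$ whose bit is $1$ and is followed by $W-1$ zeros. The windows of distinct elements of $\mathcal T$ are disjoint.

Given $\mathcal T$, fill these windows independently, using density $1\pm h_t$ with respect to the uniform law. Fill all other positions independently and uniformly. This defines $P_\pm$. Each symbol is a shift-invariant function of finitely many nearby i.i.d. variables, so both sources are stationary and finitely dependent.

**The measurements have the same law:** For any integrable function $Y$ of $(x_1,\dots,x_N,\mathbf g,\mathbf z)$, we have $\mathbb E_\pm Y=\mathbb E_0[Y\Lambda_\pm]$, where
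$$
\Lambda_\pm=\mathbb E_{\mathcal T}\prod_{t\in\mathcal T\cap(-W,N)}(1\pm h_t)
=1+\sum_{U}(\pm1)^{|U|}\,\mathbb P(U\subseteq\mathcal T)\prod_{t\in U}h_t . \tag{7}
$$
The sum runs over nonempty sets $U\subset(-W,N)$ whose windows are disjoint.

The term for $U$ has $|U|$ aligned factors, and each is the only factor that depends on its block. By (6) and conditional independence, $\mathbb E_0[\Lambda_\pm\mid\mathbf y,\mathbf g]=1$. Thus $(\mathbf y,\mathbf g)$ has the same law under $P_+$, $P_-$ and $P_0$.

**The Bayes estimators differ:** Write $\mathbf m^\pm=\mathbb E_\pm[\mathbf x\mid\mathbf y,\mathbf g]$, so that $m_i^\pm=\mathbb E_0[x_i\Lambda_\pm\mid\mathbf y,\mathbf g]$. Take a multiple $t_0$ of $d$ with $W\le t_0\le N-W$, and put $i=t_0+1$.

After multiplication by $x_i$, a term of (7) still has conditional mean zero if it has an aligned factor outside the block of $i$. The only remaining sets are $U=\{t_0-j\ell\}$ with $0\le j<d$. Therefore
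$$
m_i^+-m_i^-=2^{1-W}\,\chi\sum_{j=0}^{d-1}\ \prod_{\substack{-j\le l\le d-1-j\\ l\ne0}}\psi_l , \tag{8}
$$
where
$$
\chi=\mathbb E_0[x_is_{t_0}\mid\mathbf y,\mathbf g],\qquad \psi_l=\mathbb E_0[s_{t_0+l\ell}\mid\mathbf y,\mathbf g].
$$
These variables depend on the data of disjoint sets of blocks, so they are independent. Their laws do not depend on $t_0$ or $N$. Each $\psi_l$ has mean zero, so the $d$ products in (8) are orthogonal. It remains to show that none of these variables vanishes almost surely.

For $\chi$, choose gains $\boldsymbol\theta$ on the pattern with $\theta_1=\theta_2$ and $\theta_2,\dots,\theta_n$ distinct. This choice has positive probability. If $y$ is the measurement of that block, then $\mathbb E_0[\chi e^{y}\mid\mathbf g]$ equals $\partial_1\Phi(\boldsymbol\theta)$ times a positive factor from the noise and the other letters. It is nonzero by (5).

For $\psi_l$, the pattern splits into two nonempty parts, each of size at most $r$. Choose distinct gains within each part, without using the gain $0$ in both parts. This is possible for $r\ge2$ because one part has size at most $r-1$. For $r=1$, the only gain is nonzero.

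Let $y$ and $y'$ be the measurements of the two blocks. Then $\mathbb E_0[\psi_le^{\xi y+\xi'y'}\mid\mathbf g]$ is a positive multiple of $\Phi(\xi\mathbf g_{\rm left},\xi'\mathbf g_{\rm right})$. For generic $(\xi,\xi')$, the arguments are distinct, so this is also nonzero.

Hence (8) has a positive second moment that does not depend on $t_0$ or $N$. For $N\ge4W$, there are at least $N/(2d)$ choices of $t_0$. Because the data have the same law under both sources, every estimator satisfies
$$
\mathrm{EMSE}_{P_+}+\mathrm{EMSE}_{P_-}
=\frac1N\mathbb E_0\big[\|\widehat{\mathbf x}-\mathbf m^+\|^2+\|\widehat{\mathbf x}-\mathbf m^-\|^2\big]
\ge\frac{\mathbb E_0\|\mathbf m^+-\mathbf m^-\|^2}{2N}\ge c(\sigma).\qquad\blacksquare
$$

### 4.2 Proof of Theorem 3.2

Let $P_+$ concatenate words $(\xi,0,1,1,0,0)$, and let $P_-$ concatenate words $(0,\xi,1,1,0,0)$. Each word has an independent uniform sign $\xi$. A uniform phase modulo $6$ makes both sources stationary and ergodic.

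Given the phase, $g_iy_{\lceil i/2\rceil}$ has the same mean as $x_i$. Averaging it over each residue class modulo $6$ identifies the phase with probability tending to one.

When the source and the phase are known, each $\xi$ is the only unknown letter in its measurement. Estimating it by a sign costs $4\,\mathbb P(\mathcal N(0,1)>1/\sigma)\le2e^{-1/(2\sigma^2)}$ per word. This gives the MMSE bound.

With probability $1/2$, the phase places the first two letters of every word in the same measurement. Call their gains $g$ and $g'$. On this event, couple the two sources by using the same phase, gains and noise, and by setting $\xi^-=gg'\xi^+$. The signs $\xi^-$ are again i.i.d. uniform and independent of the gains.

The measurements now coincide, while $\|\mathbf x^+-\mathbf x^-\|^2=N/3$. The two squared errors of any estimate therefore sum to at least $N/6$. It follows that $\mathrm{MSE}_{P_+}+\mathrm{MSE}_{P_-}\ge1/12$. $\blacksquare$

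## 5 Proof of Theorem 3.3

Put $\mathcal X'=\mathcal X$ in case (a) and $\mathcal X'=[-1,1]$ in case (b). Fix a continuous function $F$ on $[-1,1]$.

### 5.1 An exact scalar channel

Let $P$ be a law on $\mathcal X^N$ and $Q$ a law on $(\mathcal X')^N$. Denote the resulting conditional densities of $\mathbf y$ given $\mathbf g$ by $f_P$ and $f_Q$. Put $D(\sigma)=\mathbb E_P\ln(f_P/f_Q)$. The identity of [14], written in terms of scores, is
$$
\int_{\sigma_1}^{\sigma_2}\sigma\,\mathbb E_P\Big\|\nabla_{\mathbf y}\ln\frac{f_P}{f_Q}\Big\|^2d\sigma=D(\sigma_1)-D(\sigma_2)\le D(\sigma_1). \tag{9}
$$
To obtain it here, differentiate $D$, use $\partial_\sigma f=\sigma\Delta_{\mathbf y}f$ for both densities, and integrate by parts. These steps are justified because the densities have Gaussian tails and $\nabla_{\mathbf y}\ln(f_P/f_Q)$ is bounded.

Now consider the scalar channel
$$
T=gX+V+\tau Z .
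$$
Here $(X,V)\sim\mu$, the gain $g$ follows the mask, $Z$ is standard Gaussian, and these three objects are independent. Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density, and define
$$
p^\mu_g(t)=\int\varphi_\tau(t-gx-v)\,d\mu,\qquad
m^\mu_g(t)=\frac{\int F(x)\varphi_\tau(t-gx-v)\,d\mu}{p^\mu_g(t)} .
$$
For two laws $\mu$ and $\nu$, set
$$
J_\tau(\mu,\nu)=\mathbb E_g\int p_g^\mu\Big(\partial_t\ln\frac{p_g^\mu}{p_g^\nu}\Big)^2dt,\qquad
R_\tau(\mu,\nu)=\mathbb E_g\int p_g^\mu\,(m_g^\mu-m_g^\nu)^2\,dt .
$$

**Lemma 5.1.** *Put*
$$
\tau_i=\frac{\sigma}{\|\mathbf a_i\|},\qquad V_i=\sum_{j\ne i}\frac{\langle\mathbf a_i,\mathbf a_j\rangle}{\|\mathbf a_i\|^2}\,g_jx_j .
$$
*There are random laws $\mu_i$ on $\mathcal X\times\mathbb R$ and $\nu_i$ on $\mathcal X'\times\mathbb R$ such that $\mathbb E_P\mu_i$ is the law of $(x_i,V_i)$ under $P$, and*
$$
\mathbb E_P\big(\mathbb E_P[F(x_i)\mid\mathbf y,\mathbf g]-\mathbb E_Q[F(x_i)\mid\mathbf y,\mathbf g]\big)^2=\mathbb E_PR_{\tau_i}(\mu_i,\nu_i), \tag{10}
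$$
$$
\int_{\sigma_1}^{\sigma_2}\frac1N\sum_i\mathbb E_PJ_{\tau_i}(\mu_i,\nu_i)\,d\sigma\le\frac{B^2D(\sigma_1)}{\sigma_1N}, \tag{11}
$$
$$
\frac1N\sum_iV_i^2\le\Gamma^2\Big(1+\frac{B^2}{b^2}\Big)^2 . \tag{12}
$$

*Proof.* Let $\Pi_i$ be the orthogonal projection onto $\mathbf a_i^\perp$, and let $\omega_i=(\Pi_i\mathbf y,(g_j)_{j\ne i})$. Put $Z_i=\langle\mathbf a_i,\mathbf z\rangle/\|\mathbf a_i\|$. Observing $(\mathbf y,\mathbf g)$ is equivalent to observing $\omega_i$, $g_i$ and
$$
T_i=\frac{\langle\mathbf a_i,\mathbf y\rangle}{\|\mathbf a_i\|^2}=g_ix_i+V_i+\tau_iZ_i .
$$

The triple $(x_i,V_i,\omega_i)$ is a function of $\mathbf x$, $(g_j)_{j\ne i}$ and $\Pi_i\mathbf z$. It is therefore independent of $(g_i,Z_i)$ under either prior.

Let $\mu_i$ and $\nu_i$ be the conditional laws of $(x_i,V_i)$ given $\omega_i$ under $P$ and $Q$. Bayes' formula defines them for every $\omega_i$, because Gaussian likelihoods are positive. Given $\omega_i$, we have exactly the scalar channel above, which proves (10).

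Adding $t\mathbf a_i$ to $\mathbf y$ fixes $\omega_i$ and adds $t$ to $T_i$. Hence
$$
\mathbb E_PJ_{\tau_i}(\mu_i,\nu_i)=\mathbb E_P\big\langle\mathbf a_i,\nabla_{\mathbf y}\ln(f_P/f_Q)\big\rangle^2 .
$$
Summing over $i$ and applying (2) and (9) gives (11). Finally, $V_i=(\mathbf A^\top\mathbf A\mathbf G\mathbf x)_i/\|\mathbf a_i\|^2-g_ix_i$, which gives (12). $\square$

### 5.2 Identifiability and stability

**Lemma 5.2.** *Let $\mu$ and $\nu$ be laws on $\mathcal X\times\mathbb R$ and $\mathcal X'\times\mathbb R$, respectively. If $gX+V$ has the same distribution under both for almost every gain $g$, then $\mu=\nu$.*

*Proof.* Let
$$
E(\zeta,\xi)=\int e^{\mathrm i(\zeta x+\xi v)}\,d(\mu-\nu).
$$
By continuity, $E(g\xi,\xi)=0$ for every $g\in\mathcal G$ and every real $\xi$.

Suppose first that $r=\infty$. For $\xi\ne0$, the function $E(\cdot,\xi)$ is entire, since $x$ is bounded. Its zeros have an accumulation point, so it vanishes identically. Continuity covers $\xi=0$.

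Suppose next that both laws live on $\mathcal X\times\mathbb R$, where $\mathcal X=\{\alpha_1<\dots<\alpha_k\}$ and $r\ge k$. Then $E(\zeta,\xi)=\sum_le^{\mathrm i\zeta\alpha_l}c_l(\xi)$ with continuous $c_l$. For gain values $\gamma_1<\dots<\gamma_k$,
$$
\det\big[e^{\mathrm i\xi\gamma_j\alpha_l}\big]=\sum_\pi\operatorname{sgn}(\pi)\,e^{\mathrm i\xi\lambda_\pi},\qquad \lambda_\pi=\sum_j\gamma_j\alpha_{\pi(j)} . \tag{13}
$$
By the strict rearrangement inequality, exactly one permutation minimizes $\lambda_\pi$. The determinant is thus a nonzero entire function of $\xi$, and its zeros are isolated. Every $c_l$ therefore vanishes.

Finally, suppose that $2k+1\le r<\infty$. For $j\le2k$, take the $j$-th divided difference of $E(\cdot,\xi)$ at $j+1$ distinct points of $\xi\mathcal G$. It is zero.

As $\xi\to0$, the same divided difference of $\zeta\mapsto e^{\mathrm i\zeta x}$ tends to $(\mathrm ix)^j/j!$, uniformly on $[-1,1]$. Hence $X$ has the same moments through order $2k$ under both laws. In particular,
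$$
\int\prod_{\alpha\in\mathcal X}(x-\alpha)^2\,d\nu=0 .
$$
Thus $\nu$ lives on $\mathcal X\times\mathbb R$, and the previous case applies. $\square$

**Lemma 5.3.** *For all $L,\epsilon>0$ there is $\delta>0$ with the following property. Let $\tau\in[\sigma_1/B,\sigma_2/b]$, and let $\mu$ and $\nu$ be laws on $\mathcal X\times\mathbb R$ and $\mathcal X'\times\mathbb R$. If $\int v^2d\mu\le L$ and $J_\tau(\mu,\nu)\le\delta$, then $R_\tau(\mu,\nu)\le\epsilon$.*

No moment bound is assumed for $\nu$. This matters because $\nu_i$ is evaluated on data drawn from $P$.

*Proof.* Suppose that a sequence $(\mu_n,\nu_n,\tau_n)$ satisfies the moment bound, with $J\to0$ and $R>\epsilon$. Pass to a subsequence along which $\tau_n\to\tau$ and $\mu_n\to\mu$ weakly. We may also assume that the inner integral in $J$ tends to zero for all $g$ in a set $\mathcal G_0$ of probability one.

The densities $p_g^{\mu_n}$ converge locally uniformly to the positive density $p_g^\mu$. By Cauchy–Schwarz on the interval between $0$ and $t$,
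$$
\frac{p_g^{\nu_n}(t)}{p_g^{\nu_n}(0)}\to\frac{p_g^\mu(t)}{p_g^\mu(0)}\qquad(g\in\mathcal G_0,\ t\in\mathbb R). \tag{14}
$$

Fix $g_0\in\mathcal G_0$ and define probability measures
$$
d\bar\nu_n=\frac{\varphi_{\tau_n}(g_0x+v)}{p_{g_0}^{\nu_n}(0)}\,d\nu_n .
$$
For $g=g_0$, the left side of (14) equals
$$
\int\exp\Big(\frac{t(g_0x+v)-t^2/2}{\tau_n^2}\Big)d\bar\nu_n .
$$
It is bounded in $n$ for every real $t$. Consequently $\sup_n\int e^{\lambda|v|}d\bar\nu_n<\infty$ for every $\lambda>0$. Along a further subsequence, $\bar\nu_n$ converges weakly to a probability measure $\bar\nu$.

Put $d\nu=d\bar\nu/\varphi_\tau(g_0x+v)$. For fixed $t$ and $g$, the ratios $\varphi_{\tau_n}(t-gx-v)/\varphi_{\tau_n}(g_0x+v)$ converge locally uniformly and are bounded by $Ce^{C|v|}$. Uniform integrability gives
$$
\frac{p_g^{\nu_n}(t)}{p_{g_0}^{\nu_n}(0)}\to p_g^\nu(t)\in(0,\infty),\qquad m_g^{\nu_n}(t)\to m_g^\nu(t).
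$$

By (14), $p_g^\nu=c_gp_g^\mu$ with $0<c_g<\infty$ for each $g\in\mathcal G_0$. Integrating over $t$ shows that $c_g$ is the total mass $c$ of $\nu$. In particular, this mass is finite and $c_g$ does not depend on $g$.

Gaussian convolution is injective, so Lemma 5.2 gives $\nu/c=\mu$. Hence $m_g^{\mu_n}-m_g^{\nu_n}\to0$ pointwise. This difference is bounded, and $p_g^{\mu_n}\to p_g^\mu$ in $L^1$ by Scheffé's lemma. Thus $R\to0$, a contradiction. $\square$

### 5.3 The empirical entropy prior

The distribution (3) is the posterior for the prior $Q_N(\mathbf w)=e^{-NH_q(\mathbf w)}/Z_N$, where $Z_N$ is the normalizing constant.

**Lemma 5.4.** *For a stationary source $P$ and $Q=Q_N$, we have $D(\sigma_1)=o(N)$, uniformly over matrices satisfying (2).*

*Proof.* We use the method of types [20]. There are at most $(N+1)^{|\mathcal R_N|^{q+1}}$ tables of transition counts. Sequences with the same table have the same empirical kernel, so their total contribution to $Z_N$ is at most $|\mathcal R_N|^q$. By (4),
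$$
\ln Z_N\le q\ln|\mathcal R_N|+|\mathcal R_N|^{q+1}\ln(N+1)=o(N). \tag{15}
$$

Let $\mathbf u$ be a segment of a stationary process on $\mathcal R_N$. Write $\bar H_q$ for the entropy of one symbol given its $q$ predecessors, and $\bar H_\infty$ for the entropy rate. Inserting the true kernel in the definition of $H_q$ gives $\mathbb E H_q(\mathbf u)\le\bar H_q$. The entropy of $\mathbf u$ is at least $N\bar H_\infty$. Hence
$$
D(P_{\mathbf u}\|Q_N)\le N(\bar H_q-\bar H_\infty)+\ln Z_N . \tag{16}
$$
In case (a), take $\mathbf u=\mathbf x$ and apply data processing.

In case (b), fix an integer $m$. Obtain $u_i$ by rounding $x_i$ to the nearest multiple of $1/m$, and then to the nearest point of $\mathcal R_N$. For large $N$, the second rounding is injective and $|x_i-u_i|\le1/m$. Thus $\bar H_q$ and $\bar H_\infty$ are those of one fixed finite-valued process, and (16) is $o(N)$.

Compare the law of $(\mathbf u,\mathbf g,\mathbf y)$ under $P$ with that of $(\mathbf w,\mathbf g,\mathbf y)$ under $Q_N$. Data processing, the chain rule and convexity give
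$$
D(\sigma_1)\le D(P_{\mathbf u}\|Q_N)+\frac{\mathbb E\|\mathbf A\mathbf G(\mathbf x-\mathbf u)\|^2}{2\sigma_1^2}
\le o(N)+\frac{B^2\Gamma^2N}{2\sigma_1^2m^2}.
$$
Since $m$ is arbitrary, the lemma follows. $\square$

### 5.4 Completing the proof

Fix $L$ and $\epsilon$, and take $\delta$ from Lemma 5.3. Since $R_\tau\le4\|F\|_\infty^2$, every pair $\mu,\nu$ satisfies
$$
R_\tau(\mu,\nu)\le\epsilon+4\|F\|_\infty^2\Big(\frac{J_\tau(\mu,\nu)}{\delta}+\frac1L\int v^2d\mu\Big).
$$
Apply this to $(\mu_i,\nu_i)$, take expectations, average over $i$, and integrate over $\sigma$. The term containing $J$ tends to zero by (11) and Lemma 5.4. The last term is $O(1/L)$ by (12).

Since $L$ and $\epsilon$ are arbitrary, (10) yields
$$
\int_{\sigma_1}^{\sigma_2}\frac1N\sum_i\mathbb E_P\big(\mathbb E_P[F(x_i)\mid\mathbf y,\mathbf g]-\mathbb E_{Q_N}[F(x_i)\mid\mathbf y,\mathbf g]\big)^2d\sigma\to0, \tag{17}
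$$
uniformly over admissible matrices. Taking $F(x)=x$ proves the claim for $\widehat{\mathbf x}^U$.

For a sample $\mathbf w$ from (3), let $\Delta_{i,1}$ and $\Delta_{i,2}$ be the differences in (17) for $F(x)=x$ and $F(x)=x^2$. Given the data, $\mathbf w$ and $\mathbf x$ are independent. Therefore
$$
\big|\mathbb E[(w_i-x_i)^2\mid\mathbf y,\mathbf g]-2\operatorname{Var}_P(x_i\mid\mathbf y,\mathbf g)\big|\le|\Delta_{i,2}|+2|\Delta_{i,1}| .
$$
The second claim follows from (17) and Cauchy–Schwarz. $\blacksquare$

## 6 Conclusion

For masked admissible matrices in Gaussian noise, we determined when the universal estimation sought in [1] is possible for every fixed operator, with the error averaged over the noise level. A known alphabet of $k$ letters requires exactly $k$ gain values. With fewer values, block-summing matrices defeat every estimator. With enough values, the dissertation's energy function yields an asymptotically optimal estimator.

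Several questions remain open. For an unknown alphabet of $k$ letters, we locate the required number of gain values only between $k$ and $2k+1$. We have not determined whether the average over the noise level can be removed, or whether the exponent $1/3$ is optimal. Efficient computation of the mean of (3) is also open.

## Appendix A: Proof of Theorem 3.4

Here $F(x)=x$, $\mathcal X'=\mathcal X$ and $k\le r<\infty$. Constants depend only on the parameters listed in the theorem. We first make Lemma 5.3 quantitative.

**Lemma A.1.** *Let $\tau\in[\sigma_1/B,\sigma_2/b]$ and $L\ge1$. If*
$$
\epsilon\ge\max\big\{J_\tau(\mu,\nu),\ \mu(|v|>L),\ e^{-L^2}\big\},
$$
*then $R_\tau(\mu,\nu)\le e^{CL}\epsilon^{1/3}$.*

*Proof.* Put $\eta=\epsilon^{1/3}$ and $w=k\Gamma$. We write $a\lesssim a'$ for $a\le e^{CL}a'$. Since $R_\tau\le4$, we may assume that $\eta\le e^{-C'L}$ for a large constant $C'$.

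Define
$$
f_\alpha(t)=\int_{x=\alpha}\varphi_\tau(t-v)\,d\mu,\qquad f=\sum_\alpha f_\alpha,\qquad p_g(t)=\sum_\alpha f_\alpha(t-g\alpha)=p_g^\mu(t).
$$
Define $\widetilde f_\alpha$, $\widetilde f$ and $\widetilde p_g$ from $\nu$ in the same way.

**Local regularity:** Jensen's inequality gives $\exp(\tau^2(f_\alpha'/f_\alpha)^2/2)\le\varphi_\tau(0)/f_\alpha$ whenever $f_\alpha\not\equiv0$, as in [19]. Hence $\sqrt{2\ln(\varphi_\tau(0)/f_\alpha)}$ is $1/\tau$-Lipschitz. Because $\ln(1/\eta)\le L^2$, it follows that for $|t-t'|\le4w$,
$$
f_\alpha(t')\lesssim f_\alpha(t)+\eta,\qquad\text{and}\qquad f_\alpha(t')\gtrsim\eta\ \text{ if }f_\alpha(t)\ge\eta/k . \tag{18}
$$

The tail assumption implies $\{f>\eta\}\subseteq[-CL,CL]$. Let $I$ be the closure of one component of this set, and let $I^+$ be its $3w$-neighborhood. Then $f=\eta$ at both endpoints of $I$. By (18), $p_g\gtrsim\eta$ on $I^+$.

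**Comparing the densities:** Every gain value has positive probability, so the inner integral in $J_\tau$ is at most $C\epsilon$ for each $g$. By Cauchy–Schwarz, the oscillation of $\ln(\widetilde p_g/p_g)$ on $I^+$ is $\lesssim\sqrt{\epsilon/\eta}=\eta$.

Let $c_g$ be the value of $\widetilde p_g/p_g$ at a fixed point of $I$. Multiply $\nu$ by a constant so that $\max_gc_g=1$. This does not change $m_g^\nu$. On $I^+$, we now have
$$
|\widetilde p_g-c_gp_g|\lesssim\eta,\qquad \widetilde p_g\lesssim p_g .
$$
Also, $\widetilde f_\alpha(t)\le\widetilde p_g(t+g\alpha)$. Together with (18), this gives
$$
f_\alpha,\ \widetilde f_\alpha\lesssim\eta\quad\text{within distance }2w\text{ of the endpoints of }I. \tag{19}
$$

Shifting by $g\alpha$ changes an integral over $I$ only near the endpoints. Hence $|\int_I(p_g-f)|\lesssim\eta$ and $|\int_I(\widetilde p_g-\widetilde f)|\lesssim\eta$. It follows that
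$$
\Big|c_g\int_If-\int_I\widetilde f\Big|\lesssim\eta\qquad\text{for every }g .
$$
Comparing with a gain for which $c_g=1$ gives $(1-c_g)\int_If\lesssim\eta$. By (18) and (19), $\sup_{I^+}p_g\lesssim\eta+\int_If$. Therefore
$$
|\widetilde p_g-p_g|\lesssim\eta\quad\text{on }I^+ . \tag{20}
$$

**Separating the letters:** Put $e_\alpha=\widetilde f_\alpha-f_\alpha$. For the gain values $\gamma_1,\dots,\gamma_k$ of (13),
$$
\sum_\alpha e_\alpha(t-\gamma_j\alpha)=(\widetilde p_{\gamma_j}-p_{\gamma_j})(t),\qquad j=1,\dots,k .
$$
Shift operators commute, so Cramer's rule applies. It expresses $\sum_\pi\operatorname{sgn}(\pi)e_\alpha(t-\lambda_\pi)$ as a signed sum of $k!$ translates of the right sides, each shifted by at most $w$. By (20), this sum has absolute value $\lesssim\eta$ within distance $2w$ of $I$.

The smallest $\lambda_\pi$ is attained once. Every other $\lambda_\pi$ exceeds it by an amount in $[d_0,2w]$, for some constant $d_0>0$. Isolating the term with the smallest shift gives
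$$
|e_\alpha(t)|\le k!\sup_{t-2w\le t'\le t-d_0}|e_\alpha(t')|+e^{CL}\eta\qquad(t\in I).
$$
Start from (19) at the left endpoint and advance in steps of length $d_0$. There are $O(L)$ steps, so $|e_\alpha|\lesssim\eta$ on $I$. By (19), the same bound holds within distance $2w$ of $I$.

**Comparing the estimators:** For $t\in I$,
$$
p_g(t)\,|m_g^\mu(t)-m_g^\nu(t)|=\Big|\sum_\alpha\big(\alpha-m_g^\nu(t)\big)e_\alpha(t-g\alpha)\Big|\lesssim\eta .
$$
This argument applies to every component of $\{f>\eta\}$. Where $f(t)\le\eta$, the left side is also $\lesssim\eta$ by (18). Finally, $p_g$ has mass at most $2\epsilon$ outside $[-CL,CL]$. Integrating over $t$ and using $|m_g^\mu-m_g^\nu|\le2$ proves the lemma. $\square$

**Proof of Theorem 3.4.** The squared coefficients in $V_i$ satisfy
$$
\sum_{j\ne i}\frac{\langle\mathbf a_i,\mathbf a_j\rangle^2}{\|\mathbf a_i\|^4}\le\frac{B^2}{b^2}.
$$
The gains are independent, bounded and centered. Hoeffding's inequality, applied conditionally on $\mathbf x$, gives
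$$
\mathbb P(|V_i|>L)\le2\exp\Big(-\frac{b^2L^2}{2B^2\Gamma^2}\Big).
$$
Choose $L=C\sqrt{\ln(1/\delta)}\ge1$ so that this probability and $e^{-L^2}$ are both at most $\delta$.

Apply Lemma A.1 to $(\mu_i,\nu_i)$ with
$$
\epsilon=J_{\tau_i}(\mu_i,\nu_i)+\mu_i(|v|>L)+\delta .
$$
By data processing, $D(\sigma_1)\le\delta N$. Hence (11) shows that the average of $\epsilon$ over the data, $i$ and $\sigma$ is at most $C\delta$. Jensen's inequality and (10) give the first claim.

For a Markov source and large $N$, we have $\bar H_q=\bar H_\infty$. If $q=o(\ln N)$, then (15) and (16) give $D(P\|Q_N)\le N^{o(1)}$. Taking $\delta=N^{-1+o(1)}$ proves the second claim. $\blacksquare$
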